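# Tight Bounds for Honest Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, the best lower bound for the honest statistical query oracle that follows from near-uniform pairwise correlations. Suppose that all pairwise correlations among $d$ concepts are within $\gamma$ of $\lambda$, where $0\le\lambda\le1/2$ and $0\le\gamma\le1/5$. We prove that learning them requires a total sample count of order

$$T(d,\lambda,\gamma)=\frac{\log^2(2+\gamma d)}{\sqrt{(\gamma+1/d)(\lambda+\gamma+1/d)}},$$

and we construct classes that can be learned with this many samples.

Yang [Y03] stated a lower bound of $\Omega(d/\log d)$ for $\gamma=1/d^3$ and conjectured $\Omega(d)$. Our results prove the conjecture when $\lambda=O(1/d)$, even for weak learning and for $\gamma=O(1/d)$, and refute it when $\lambda d\to\infty$. They also show that the $\Omega(d/\log d)$ statement needs correction: for constant $\lambda>0$ the right order is $\sqrt d$. The lower bound comes from an inequality for arbitrary families of distributions, which improves the pairwise-correlation bound of Feldman, Grigorescu, Reyzin, Vempala and Xiao for the 1-bit sampling oracle.

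## 1 Introduction

### 1.1 The Honest Statistical Query Model

In the Statistical Query (SQ) model of Kearns [K93], a learner names a predicate of a labeled example and receives an approximation to its probability. The approximation error is chosen by an adversary. Yang [Y01] proposed an *honest* oracle, which instead averages the predicate over as many fresh examples as the learner requests. The cost of a learner is its *total sample count*, the number of examples drawn on its behalf. Equivalently, the learner extracts one adaptively chosen bit from each example. In that form the model goes back to Ben-David and Dichterman [BD98], and it is now also called 1-STAT [FGR+17].

### 1.2 Lower Bounds from Correlations

Blum et al. [BFJ+94] showed that many nearly uncorrelated concepts make a class hard for the adversarial oracle. For the honest oracle, Yang considered $d$ concepts whose pairwise correlations are within $1/d^3$ of a common value $\lambda\le1/2$. He proved an $\Omega(\sqrt d)$ bound in [Y01]. The main theorem of [Y03] states the bound $d/(300\log d)$, and that paper conjectures $\Omega(d)$.

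Feldman et al. [FGR+17] later treated arbitrary distributions by simulating 1-STAT with a variance-sensitive adversarial oracle. Consider $d$ distributions whose $\chi^2$-divergences from a reference distribution are at most $\beta$ and whose pairwise correlations are at most $\gamma$. Their Lemma 3.10 and Theorem 3.17 give $\Omega(\min\{\sqrt{d/\beta},1/\gamma\})$ samples. For concepts $\beta=1$, so this method tolerates larger correlations than Yang's but does not pass $\sqrt d$.

### 1.3 Related Models

Linear lower bounds are known for particular families under communication constraints. Examples are finding a biased coordinate of a product distribution [S14, BGM+16] and an instance of multiple hypothesis testing [PJL22]. Steinhardt, Valiant and Wager [SVW16] proved exponential bounds for learning parities from few bits per example. Dagan and Shamir [DS18] proved nearly linear bounds, in a more powerful interactive model, for pairwise uncorrelated distributions whose densities are polynomially close to a reference density. These results do not determine how the complexity depends on $\lambda$ and $\gamma$.

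### 1.4 Our Contributions

Our first result (Theorem 1) is that success with probability $p$ requires $\Omega(T(pd,\lambda,\gamma))$ samples. Our second (Theorem 3) is a class for which $O(T(pd,\lambda,\gamma))$ samples suffice. Individual classes may be harder, but no better bound follows from these parameters. The table shows some cases with constant $p$.

| Correlations | Earlier lower bound | Optimal lower bound |
|---|---|---|
| $\lambda=0$, $\gamma=1/d^3$ | $d/\log d$, stated in [Y03] | $d$ |
| $\lambda=0$, $\gamma=1/d$ | $\sqrt d$ [FGR+17] | $d$ |
| $\lambda=0$, $\gamma=d^{-a}$, fixed $0<a<1$ | $\min\{\sqrt d,d^a\}$ [FGR+17] | $d^a\log^2d$ |
| $1/d\le\lambda\le1/2$, $\gamma=1/d^3$ | $\sqrt d$ [Y01] | $\sqrt{d/\lambda}$ |

The last row contradicts Theorem 1 of [Y03] when $\lambda\gg(\log^2 d)/d$. Section 4.3 locates the faulty step.

The first two rows are the easiest, and they are close in spirit to the $\chi^2$ arguments of [S14, SVW16]. The other rows involve two further effects. Once the number $t$ of samples exceeds $1/\gamma$, the information that the learner gains from the correlations grows only like $\sqrt{\gamma t}$. Also, a common correlation $\lambda$ lets the concepts nearly agree on part of the domain, where an unexpected label is very informative.

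Several ingredients have precedents. The quantity we bound is a list version of the Shtarkov sum [S87]. Setting a candidate aside once it becomes too likely is in the spirit of Raz's truncated paths [R17]. Charging information to the improvement of a predictor resembles correlation rounding [RT12] and the information ratio [RV16]. The square-root growth has a counterpart in log-loss prediction with linear experts [RS15].

### 1.5 Organization of the Paper

Section 2 fixes notation. Section 3 proves the lower bound and Section 4 the matching upper bound. Section 5 lists open questions. Three elementary inequalities are proved in Appendix A.

## 2 Notations and Definitions

### 2.1 Mathematical Notations

We use natural logarithms, write $[d]=\{1,\dots,d\}$ and $u_+=\max\{u,0\}$, and set $0\log(y/0)=0$. The all-ones vector is $\mathbf 1$. For symmetric matrices, $G\preceq H$ means that $H-G$ is positive semidefinite. The KL-divergence is $\mathsf{KL}(P\|Q)=\sum_\omega P(\omega)\log(P(\omega)/Q(\omega))$.

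### 2.2 Concepts and Hypotheses

Let $D$ be a known distribution with full support on a finite set $\Sigma$, and put $\langle f,g\rangle=E_D[fg]$. A *concept* maps $\Sigma$ to $\{-1,+1\}$. A *hypothesis* $h$ maps $\Sigma$ to $[-1,1]$, which allows randomized predictors. Its *advantage* for the target $f$ is $\langle h,f\rangle$, so error $\epsilon$ corresponds to advantage $1-2\epsilon$.

**Definition 1 (Uniform Family)** *Let $\lambda,\gamma\in[0,1]$. Concepts $f_1,\dots,f_d$ are* $(\lambda,\gamma)$-uniform *if $|\langle f_i,f_j\rangle-\lambda|\le\gamma$ for all $i\ne j$.*

The SQ-dimension of [Y03] is the largest $d$ for which a class contains a $(\lambda,1/d^3)$-uniform family of size $d$.

### 2.3 The Oracles

**Definition 2 (Honest SQ-Oracle [Y01])** *Given $g:\Sigma\times\{-1,+1\}\to\{-1,+1\}$ and a positive integer $M$, the oracle for $f$ draws $M$ fresh independent examples $X$ from $D$ and returns the average of $g(X,f(X))$. An algorithm has* total sample count *$t$ if its values of $M$ always sum to at most $t$.*

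**Definition 3 ($K$-valued Oracle)** *Let $P$ be a distribution on a finite set $\Omega$, and let $K\ge2$. Given $g:\Omega\to[K]$, the oracle for $P$ draws a fresh $\omega\sim P$ and returns $g(\omega)$.*

An algorithm with total sample count $t$ can be simulated by $t$ calls to the 2-valued oracle for labeled examples. All algorithms may be adaptive, randomized and computationally unbounded.

## 3 The Lower Bound: All Uniform Families

**Theorem 1** *Let $f_1,\dots,f_d$ be $(\lambda,\gamma)$-uniform, and let $p,\xi\in(0,1]$ satisfy*

$$\xi^2\ge\lambda+2\gamma+\frac{880}{pd}.\tag{1}$$

*Suppose an algorithm makes at most $t$ calls to the $K$-valued oracle for labeled examples. Suppose that, for a uniformly random target $f_i$, it outputs a hypothesis of advantage at least $\xi$ with probability at least $p$. Then*

$$t\ge10^{-7}\,T(pd,\lambda,\gamma)/K.$$

*With $K=2$, this bounds the total sample count for the honest SQ-oracle.*

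We derive this from a statement about arbitrary distributions. Let $P_1,\dots,P_d$ be distributions on a finite set $\Omega$, and let $R$ be a distribution with full support on $\Omega$. Their *correlation matrix* is

$$G_{ij}=E_R\Big[\Big(\frac{P_i}R-1\Big)\Big(\frac{P_j}R-1\Big)\Big]=\sum_\omega\frac{P_i(\omega)P_j(\omega)}{R(\omega)}-1.$$

**Definition 4 (Dominated Family)** *Let $\alpha,\beta\ge0$. The family $P_1,\dots,P_d$ is* $(\alpha,\beta)$-dominated *if, for some $R$, there is a symmetric $H\succeq G$ with $H_{ii}\le\beta$ for all $i$ and $H_{ij}\le\alpha$ for all $i\ne j$.*

We allow $H\ne G$ because, when $\lambda>0$, we will not control the individual off-diagonal entries of $G$.

**Theorem 2** *Let $P_1,\dots,P_d$ be $(\alpha,\beta)$-dominated. Suppose an algorithm makes at most $t$ calls to a $K$-valued oracle and outputs a list of at most $k$ indices, where $k\ge1$. Then*

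$$N:=\sum_{i=1}^d\Pr_{P_i}[\,i\text{ is in the list}\,]\ \le\ 220\,(k+\beta Kt)\exp\big(3\sqrt{\alpha Kt}\big).$$

The proof conditions on success and follows the posterior distribution of the target. A candidate is removed as soon as its posterior probability reaches a threshold $\theta$. The remaining candidates define a prediction of the next sample. We show three things.

1. The total movement of this prediction is small, because it always averages many weakly correlated distributions.
2. Each query gains little information, unless it moves the prediction or removes candidates.
3. The total information gained is at least $\log N$.

### 3.1 Preliminary Inequalities

The first three lemmas are proved in Appendix A. Lemma 1 is standard.

**Lemma 1** *For every event $A$, $\big(\sqrt{P(A)}-\sqrt{Q(A)}\big)^2\le\mathsf{KL}(P\|Q)$.*

**Lemma 2** *Let $y,x_1,\dots,x_n>0$, let $y_j=y-\sum_{l<j}x_l$, and suppose $a=y-\sum_jx_j\ge0$. Then*

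$$a\log\frac ya+\sum_jx_j\log\frac y{y_j}\le y-a.$$

**Lemma 3** *If $s,u\ge0$ and $220\big(\frac1{u+880}+\frac{4s}{1+u}\big)e^{7\sqrt s}\ge1$, then $s\ge10^{-7}\log^2(2+u)$.*

For the proof of Theorem 2, fix $R,G,H$ as in Definition 4 and set

$$\theta=\frac1{k+\beta Kt},\qquad\chi=\alpha+\beta\theta.$$

**Lemma 4 (Flat Mixtures)** *Let $w\in[0,\theta]^d$ have total weight $|w|=\sum_iw_i\le1$, and let $P_w=\sum_iw_iP_i$.*

*(a) For every event $A$, $P_w(A)\le2|w|R(A)+\chi/4$.*

*(b) If $|w|=1$, then $\sum_z\big(R(A_z)-2P_w(A_z)\big)_+\le\chi$ for every partition $\{A_z\}$ of $\Omega$.*

**Proof:** We have

$$E_R\big[(P_w/R-|w|)^2\big]=w^TGw\le w^THw\le\alpha|w|^2+\beta\theta|w|\le\chi|w|.$$

By Cauchy–Schwarz, $P_w(A)-|w|R(A)\le\sqrt{\chi|w|R(A)}\le|w|R(A)+\chi/4$. This is (a). For (b), sum the pointwise inequality $(R-2P_w)_+\le(R-P_w)^2/R$ over $\Omega$. ■

### 3.2 Conditioning and Peeling

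The quantity $N$ is an average over the algorithm's coins, so we may assume that the algorithm is deterministic. We may also assume that it makes exactly $t$ calls and that $N>0$.

The algorithm is then a tree whose nodes are strings over $[K]$ of length at most $t$, with root $\emptyset$. The query at an internal node $v$ partitions $\Omega$ into cells $A_{vz}$, $z\in[K]$. Under $P_i$, the algorithm reaches $v$ with probability

$$P_i[v]=\prod_{v'\text{ a nonempty prefix of }v}P_i(A_{v'}).$$

Define a random pair $(Z,J)$, consisting of a leaf and an index, by giving $(v,i)$ probability $P_i[v]/N$ whenever $i$ is in the list at the leaf $v$. Until the end of the proof of Theorem 2, $\Pr$ and $E$ without subscripts refer to this pair. Put

$$m(v,i)=\Pr[v\text{ is a prefix of }Z\text{ and }J=i].$$

Summing over the leaves below $v$ gives

$$m(v,i)\le P_i[v]/N.\tag{2}$$

We now define a set $S_v$ of *active* indices at each node, working down from the root.

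- Start with $S$ equal to the active set of the parent of $v$, or $S=[d]$ at the root. Discard all $i$ with $m(v,i)=0$.
- While some $i\in S$ satisfies $m(v,i)\ge\theta\sum_{j\in S}m(v,j)$, remove one such $i$. We say that $i$ is *peeled at $v$*.
- Let $S_v$ be the set that remains.

Let $m_v=\sum_{i\in S_v}m(v,i)$, and call $v$ *live* if $m_v>0$. For live $v$, let $\pi_v(i)=m(v,i)/m_v$ on $S_v$ and $\pi_v(i)=0$ elsewhere. Every entry of $\pi_v$ is less than $\theta$. The *prediction* at $v$ is $\bar P_v=\sum_i\pi_v(i)P_i$.

No leaf is live, since at most $k\le1/\theta$ indices have positive mass there. The values $m_v$ at any one depth sum to at most 1, so

$$\sum_{v\text{ live}}m_v\le t.\tag{3}$$

It also follows that $J$ is peeled at exactly one prefix of $Z$. Call this prefix $V$. When $V\ne\emptyset$, call its parent $W$.

### 3.3 Two Lemmas About the Prediction

Let $\phi_v(i)$ be any real numbers, defined for live $v$ and $i\in S_v$. The prefixes of $Z$ at which $J$ is active are exactly the prefixes of $W$. Telescoping along them gives

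$$E[\phi_W(J);V\ne\emptyset]=m_\emptyset\sum_{i\in S_\emptyset}\pi_\emptyset(i)\phi_\emptyset(i)+\sum_{vz\text{ live}}m_{vz}\sum_{i\in S_{vz}}\pi_{vz}(i)\big(\phi_{vz}(i)-\phi_v(i)\big).\tag{4}$$

Here $E[X;\mathcal E]$ is the expectation of $X$ times the indicator of $\mathcal E$. Both sides are zero if the root is not live.

For a symmetric matrix $F$, define the linear functional $B(F)=E[(F\pi_W)_J;V\ne\emptyset]$.

**Lemma 5 (Positivity)** *If $F\succeq0$, then $B(F)\ge0$.*

**Proof:** Apply (4) to $\phi_v(i)=2(F\pi_v)_i-\pi_v^TF\pi_v$. The left side is at most $2B(F)$. The right side equals

$$m_\emptyset\,\pi_\emptyset^TF\pi_\emptyset+\sum_{vz\text{ live}}m_{vz}(\pi_{vz}-\pi_v)^TF(\pi_{vz}-\pi_v)\ge0.\qquad■$$

**Lemma 6 (Total Movement)** $\displaystyle\sum_{vz\text{ live}}m_{vz}\,\mathsf{KL}(\bar P_{vz}\|\bar P_v)\le\chi$.

**Proof:** Apply (4) to $\phi_v(i)=E_{P_i}[\log(\bar P_v/R)]$, which is finite for $i\in S_v$. The right side of (4) is the sum in the lemma plus the nonnegative term $m_\emptyset\mathsf{KL}(\bar P_\emptyset\|R)$.

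Since $\log u\le u-1$, we have $\phi_v(i)\le(G\pi_v)_i$. So the left side of (4) is at most $B(G)$. Lemma 5, applied to $H-G$, gives $B(G)\le B(H)$. Finally, $(H\pi_v)_i\le\alpha+\beta\pi_v(i)\le\chi$ for every live $v$ and every $i$. ■

### 3.4 The Gain from One Query

Fix a live node $v$. Write $a_z=m_{vz}/m_v$, and write $x_{z,i}=m(vz,i)/m_v$ for each $i$ peeled at $vz$. Let $\sigma_v=1-\sum_za_z$ be the fraction of the active mass that is peeled at the children of $v$. The *gain* at $v$ is

$$\Gamma_v=\sum_{z:\,vz\text{ live}}a_z\sum_{i\in S_{vz}}\pi_{vz}(i)\log\frac{P_i(A_{vz})}{a_z}+\sum_z\ \sum_{i\text{ peeled at }vz}x_{z,i}\log\frac{P_i(A_{vz})}{x_{z,i}}.$$

All these logarithms are finite, by (2).

**Lemma 7** *For every $L\ge4$,*

$$\Gamma_v\le\sigma_v\log\frac{eL}\theta+\frac{2K\chi}L+2\sum_{z:\,vz\text{ live}}\sqrt{a_z\,\mathsf{KL}(\bar P_{vz}\|\bar P_v)}.$$

**Proof:** For each $z$ put

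$$y^z=\frac1{m_v}\sum_{i\in S_v}m(vz,i),\quad b_z=\bar P_v(A_{vz}),\quad r_z=R(A_{vz}),\quad c_z=\max\Big\{b_z,\frac{2r_z}L\Big\}.$$

Then $\sum_zy^z=\sum_zb_z=1$. Fix $z$ with $y^z>0$ and drop it from the notation. Write $A=A_{vz}$ and $\sigma=y-a$. We bound the two kinds of terms that $z$ contributes to $\Gamma_v$.

*Active indices.* Suppose $a>0$, and let $b'=\bar P_{vz}(A)$. By Jensen's inequality, the active indices contribute at most $a\log(y/a)+a\log(b'/y)$. Use $\log u\le2(\sqrt u-1)\le u-1$, together with $a\le y$ and $c\ge b$:

$$a\log\frac{b'}y\le\frac{2a}{\sqrt y}\big(\sqrt{b'}-\sqrt c\big)+2a\Big(\sqrt{\frac cy}-1\Big)\le2\sqrt a\,\big|\sqrt{b'}-\sqrt b\big|+\frac{ac}y-a.$$

Let $\delta_z=2\sqrt{a\,\mathsf{KL}(\bar P_{vz}\|\bar P_v)}$. By Lemma 1, the active indices contribute at most

$$a\log\frac ya+\delta_z+\frac{ac}y-a.\tag{5}$$

This also holds when $a=0$, where we set $\delta_z=0$.

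*Peeled indices.* Let $i_1,\dots,i_n$ be the indices peeled at $vz$, in order. Put $x_j=x_{z,i_j}$, $q_j=P_{i_j}(A)$ and $y_j=y-\sum_{l<j}x_l$. Then $\sum_jx_j=\sigma$, and the peeling rule says $x_j\ge\theta y_j$.

The weights $w_j=\theta y_j/y$ therefore satisfy $w_j\le\theta$ and $\sum_jw_j\le\sigma/y\le1$. Lemma 4(a) gives

$$\frac1L\sum_jw_jq_j\le\frac{2r}L\cdot\frac\sigma y+\frac\chi{4L}\le\frac{\sigma c}y+\frac\chi{4L}.$$

Now write

$$\frac{q_j}{x_j}=\frac L\theta\cdot\frac y{y_j}\cdot\frac{w_jq_j}{Lx_j}$$

and apply $\log u\le u-1$ to the last factor. The peeled indices contribute at most

$$\sigma\log\frac L\theta+\sum_jx_j\log\frac y{y_j}+\frac{\sigma c}y+\frac\chi{4L}-\sigma.\tag{6}$$

*Summation.* Add (5) and (6), and use Lemma 2 and $a+\sigma=y$. The answer $z$ contributes at most

$$(y^z-a_z)\log\frac{eL}\theta+\delta_z+(c_z-y^z)+\frac\chi{4L}.$$

This bound is nonnegative when $y^z=0$, so it holds for every $z$. By $L\ge4$ and Lemma 4(b),

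$$\sum_z(c_z-y^z)=\sum_z(c_z-b_z)=\sum_z\Big(\frac{2r_z}L-b_z\Big)_+\le\frac2L\sum_z(r_z-2b_z)_+\le\frac{2\chi}L.$$

The lemma follows because $2+K/4\le2K$. ■

### 3.5 Proofs of the Theorems

**Proof (of Theorem 2):** By (2), $\log N\le E\big[\log(P_J[V]/m(V,J))\big]$. If $V\ne\emptyset$ and the path to it is $\emptyset=v_0,v_1,\dots,v_\ell=V$, then

$$\frac{P_J[V]}{m(V,J)}=\frac1{m_\emptyset}\cdot\prod_{j=1}^{\ell-1}\frac{P_J(A_{v_j})}{m_{v_j}/m_{v_{j-1}}}\cdot\frac{P_J(A_V)}{m(V,J)/m_{v_{\ell-1}}}.$$

Take logarithms and expectations, and group the terms by the node at which the query was made. This gives

$$\log N\le\Gamma_{\rm init}+\sum_{v\text{ live}}m_v\Gamma_v,$$

where

$$\Gamma_{\rm init}=m_\emptyset\log\frac1{m_\emptyset}+\sum_{i\text{ peeled at }\emptyset}m(\emptyset,i)\log\frac1{m(\emptyset,i)}.$$

The peeling rule and Lemma 2 with $y=1$ give $\Gamma_{\rm init}\le(1-m_\emptyset)\log(e/\theta)$. Since $J$ is peeled exactly once, $(1-m_\emptyset)+\sum_vm_v\sigma_v=1$. By Cauchy–Schwarz, (3) and Lemma 6,

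$$\sum_{vz\text{ live}}\sqrt{m_v}\,\sqrt{m_{vz}\mathsf{KL}(\bar P_{vz}\|\bar P_v)}\le\sqrt{Kt\chi}.$$

Lemma 7 and (3) therefore yield

$$\log N\le\log\frac{eL}\theta+\frac{2Kt\chi}L+2\sqrt{Kt\chi}.$$

Let $s=\alpha Kt$, so that $Kt\chi\le1+s$. Choose $L=4+2s$, which is at most $4e^{\sqrt s}$. The middle term is then at most 1, and the last is at most $2+2\sqrt s$. Hence $N\le4e^4\theta^{-1}e^{3\sqrt s}$, and $4e^4<220$. ■

Two more lemmas connect Theorem 2 to concepts. The first is a standard counting argument; compare [S09].

**Lemma 8** *Suppose $\langle f_i,f_j\rangle\le\zeta$ for all $i\ne j$, where $\zeta\ge0$, and let $\xi>\sqrt\zeta$. Then a hypothesis has advantage at least $\xi$ for at most $1/(\xi^2-\zeta)$ of the concepts.*

**Proof:** If there are $k$ such concepts and $f$ is their sum, then $(k\xi)^2\le\langle h,f\rangle^2\le\langle f,f\rangle\le k+k^2\zeta$. ■

The second chooses the reference distribution. Labeling by a random concept of the family would cancel the common correlation $\lambda$, but could make some labels very rare. We therefore replace a fraction $\kappa$ of these labels by fair coins.

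**Lemma 9** *For every $\kappa\in(0,1]$, the distributions of labeled examples of a $(\lambda,\gamma)$-uniform family are $(\lambda\kappa+4\gamma/\kappa,\ 4/\kappa)$-dominated.*

**Proof:** Here $P_i(x,y)=D(x)(1+yf_i(x))/2$. Let $\mu=\frac{1-\kappa}d\sum_if_i$ and $R(x,y)=D(x)(1+y\mu(x))/2$. Summing over $y$ gives

$$G_{ij}=E_D\Big[\frac{(f_i-\mu)(f_j-\mu)}{1-\mu^2}\Big].$$

Since $1-\mu^2\ge\kappa$ pointwise, $G\preceq H$ for $H_{ij}=\langle f_i-\mu,f_j-\mu\rangle/\kappa$. Clearly $H_{ii}\le4/\kappa$.

Let $C_{ij}=\langle f_i,f_j\rangle$ and $U=I-\frac{1-\kappa}d\mathbf 1\mathbf 1^T$, so that $\kappa H=UCU$. Write $C=\lambda\mathbf 1\mathbf 1^T+(1-\lambda)I+\Delta$, where all entries of $\Delta$ lie in $[-\gamma,\gamma]$. Then

$$UCU=\lambda\kappa^2\mathbf 1\mathbf 1^T+(1-\lambda)\Big(I-\frac{1-\kappa^2}d\mathbf 1\mathbf 1^T\Big)+U\Delta U.\tag{7}$$

The middle term has nonpositive off-diagonal entries. Each row of $U$ has $\ell_1$-norm at most 2, so the entries of $U\Delta U$ are at most $4\gamma$. ■

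**Proof (of Theorem 1):** Put $n=pd$, $u=\gamma n$ and $\tilde\gamma=\gamma+1/n=(1+u)/n$. Replace the output hypothesis by the list of concepts for which it has advantage at least $\xi$. Then $N\ge n$. By Lemma 8 and (1), we may take $k=\lfloor1/(\xi^2-\lambda-\gamma)\rfloor$, and $1\le k\le n/(u+880)$.

Apply Lemma 9 with $\kappa=\sqrt{\tilde\gamma/(\lambda+\tilde\gamma)}$, and let

$$s=Kt\sqrt{\tilde\gamma(\lambda+\tilde\gamma)}.$$

The resulting parameters satisfy $\alpha Kt\le5s$ and $\beta Kt=4s/\tilde\gamma=4sn/(1+u)$. Since $3\sqrt5<7$, Theorem 2 gives

$$n\le220\Big(\frac n{u+880}+\frac{4sn}{1+u}\Big)e^{7\sqrt s}.$$

By Lemma 3, $s\ge10^{-7}\log^2(2+\gamma n)$, which is the claim. ■

### 3.6 Applications

We first state Yang's conjecture for nearly uncorrelated concepts with a better constant. Only an upper bound on the correlations is needed, so negative $\lambda$ is also covered.

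**Corollary 1** *Suppose $\langle f_i,f_j\rangle\le1/d$ for all $i\ne j$. An honest SQ algorithm that achieves advantage $\sqrt{1000/(pd)}$ with probability at least $p$ has total sample count greater than $pd/1000$.*

**Proof:** With $R(x,y)=D(x)/2$ we have $G_{ij}=\langle f_i,f_j\rangle$, so the family is $(1/d,1)$-dominated. Lemma 8 gives lists of size $k\le pd/999$. If $t\le pd/1000$, Theorem 2 gives

$$pd\le220\Big(\frac1{999}+\frac2{1000}\Big)e^{3\sqrt{0.002}}\,pd<0.76\,pd,$$

a contradiction. ■

For constant $p<1$, this is tight for *every* such family. Test the candidates in order, asking whether $y\ne f_j(x)$ and moving on at the first positive answer. A wrong candidate lasts $O(1)$ samples in expectation, and the target is never rejected.

The next corollary improves the bound $\Omega(\min\{\sqrt{d/\beta},1/\gamma\})$ of [FGR+17]. The gain is unbounded, for example, whenever $\beta$ is constant and $d\to\infty$.

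**Corollary 2** *Let $d\ge2640$, $\beta>0$ and $0\le\gamma\le\beta/2$. Suppose $G_{ii}\le\beta$ for all $i$ and $G_{ij}\le\gamma$ for all $i\ne j$. Identifying $P_i$ with probability $2/3$ requires*

$$\Omega\Big(\frac{\log^2(2+\gamma d/\beta)}{K(\gamma+\beta/d)}\Big)$$

*calls to the $K$-valued oracle.*

**Proof:** Put $n=2d/3$, $u=\gamma n/\beta$ and $s=Kt(\gamma+\beta/n)$. Then $1\le n/(u+880)$, $\beta Kt=sn/(1+u)$ and $\gamma Kt\le s$. Apply Theorem 2 with $k=1$, and then Lemma 3. ■

Finally, label noise removes the dependence on $\lambda$. In particular, Yang's conjecture holds for all $\lambda\le1/2$ at any constant noise rate.

**Corollary 3** *In the setting of Theorem 1, suppose each label is flipped independently with probability $\eta\in(0,1/2)$. Then*

$$t\ge\frac{10^{-7}}K\cdot\frac{\eta(1-\eta)}{(1-2\eta)^2}\cdot T(pd,0,\gamma).$$

**Proof:** Let $\rho=1-2\eta$, $\mu=\frac1d\sum_if_i$ and $R(x,y)=D(x)(1+\rho y\mu(x))/2$. Then

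$$G_{ij}=\rho^2E_D\Big[\frac{(f_i-\mu)(f_j-\mu)}{1-\rho^2\mu^2}\Big].$$

So $G\preceq\frac{\rho^2}{1-\rho^2}UCU$, where $U$ is taken with $\kappa=0$. By (7), the family is $(\beta\gamma,\beta)$-dominated for $\beta=\frac{4\rho^2}{1-\rho^2}=\frac{(1-2\eta)^2}{\eta(1-\eta)}$. Repeat the proof of Theorem 1 with $s=\beta Kt\tilde\gamma$. ■

## 4 The Upper Bound: A Matching Family

**Theorem 3** *Let $d\ge2$, $\lambda\in[0,1/2]$, $\gamma\in[0,1]$ and $p\in[1/d,0.99]$. There are a $(\lambda,\gamma)$-uniform family of $d$ distinct concepts and an honest SQ algorithm that identifies each target with probability at least $p$, using total sample count $O(T(pd,\lambda,\gamma))$. The implied constant is absolute.*

Thus Theorems 1 and 3 match whenever $\lambda\le1/2$, $p\le0.99$ and (1) holds. For exact identification, this includes all $\gamma\le1/5$ and $pd\ge8800$.

The concepts will be the leaves of binary trees. One part of the domain lets the learner descend a tree by waiting for rare labels. Another part cancels the excess correlation that the first creates.

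### 4.1 The Construction

Let $n=2^r$ be the least power of two with $n\ge4pd$. Take $\lceil d/n\rceil$ complete binary trees of depth $r$. We define a concept for each leaf and keep any $d$ of them.

For $1\le\ell\le r$, an *$\ell$-block* is the set of $n_\ell=n/2^\ell$ leaves below a node of depth $\ell$. Set

$$\gamma_\ell=\gamma+\frac1{n_\ell},\qquad\tau_\ell=\big(\gamma_\ell(\lambda+\gamma_\ell)\big)^{-1/4},\qquad\tau=\sum_{\ell=1}^r\tau_\ell,\qquad\nu_\ell=\frac{\tau_\ell}{20\tau},$$

$$w_\ell=\nu_\ell\big(\sqrt{\gamma_\ell}+\sqrt\lambda\big)^2,\qquad\epsilon_\ell=\frac{\sqrt{\gamma_\ell}}{\sqrt{\gamma_\ell}+\sqrt\lambda}.$$

These choices give $\sum_\ell\nu_\ell=1/20$ and

$$w_\ell\epsilon_\ell^2=\nu_\ell\gamma_\ell,\qquad w_\ell(1-\epsilon_\ell)^2=\nu_\ell\lambda,\qquad w_\ell\epsilon_\ell\ge\frac{\nu_\ell}{\tau_\ell^2}=\frac1{20\tau\tau_\ell}.\tag{8}$$

An example $x$ records a type, possibly some auxiliary bits, and a sign $e_i$ for every leaf $i$. We define $f_i(x)=e_i$. The distribution $D$ chooses among the following types.

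- **Signal type $\ell$**, for $1\le\ell\le r$, has probability $w_\ell$. Each $\ell$-block $B$ receives an independent fair bit $\psi_B\in\{0,1\}$, which is recorded in $x$. Given these bits, the signs are independent, and $e_i=+1$ with probability $\epsilon_\ell\psi_B$ for $i\in B$.
- **Balancing type $\ell$**, for $1\le\ell<r$, has probability $\nu_\ell(1-1/n_\ell)$. Independently in each $\ell$-block, a uniformly random half of the leaves get $+1$ and the others get $-1$.
- **The constant type** has probability $19\lambda/20$. All signs are $+1$.
- **The independent type** has the remaining probability. All signs are independent and uniform.

Since $\gamma_\ell\le2$ and $\lambda\le1/2$, we have $w_\ell\le4.5\nu_\ell$. The first three kinds therefore have total probability at most $5.5/20+19/40=3/4$, and $D$ is well defined.

**Lemma 10** *For $i\ne j$, we have $\lambda\le\langle f_i,f_j\rangle\le\lambda+\gamma/20$. In particular, the concepts are distinct and $(\lambda,\gamma)$-uniform.*

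**Proof:** Let $I_\ell$ be 1 if $i$ and $j$ share an $\ell$-block and 0 otherwise. Note that $I_r=0$.

In signal type $\ell$, the conditional mean of $e_i$ is $2\epsilon_\ell\psi_B-1$. This quantity has mean $\epsilon_\ell-1$ and variance $\epsilon_\ell^2$. So the mean of $e_ie_j$ in that type is $(1-\epsilon_\ell)^2+\epsilon_\ell^2I_\ell$. In balancing type $\ell$ it is $-I_\ell/(n_\ell-1)$. In the last two types it is 1 and 0, respectively. By (8),

$$\langle f_i,f_j\rangle=\frac{19\lambda}{20}+\sum_\ell\nu_\ell\Big(\lambda+\gamma_\ell I_\ell-\frac{I_\ell}{n_\ell}\Big)=\lambda+\gamma\sum_\ell\nu_\ell I_\ell.\qquad■$$

### 4.2 Proof of Theorem 3

**Proof:** The learner picks a tree uniformly at random and descends from its root. Suppose the target lies in one of two sibling $\ell$-blocks $B$ and $B'$. Define $g_B(x,y)=+1$ exactly when $x$ has signal type $\ell$, $\psi_{B'}=0$ and $y=+1$. Define $g_{B'}$ symmetrically.

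If the target is in $B'$, then $g_B$ is never positive. If the target is in $B$, then $g_B$ is positive with probability $w_\ell\epsilon_\ell/4\ge1/(80\tau\tau_\ell)$.

The learner alternates the queries $(g_B,1)$ and $(g_{B'},1)$ until one is positive, and then enters the corresponding block. This step makes no error and uses at most $160\tau\tau_\ell$ samples in expectation. In the correct tree, the learner therefore reaches the target after at most $160\tau^2$ samples in expectation. We stop it after $\lceil16000\tau^2\rceil$ samples. By Markov's inequality, it then succeeds with probability at least $0.99$, given the correct tree.

If $n\ge d$, there is only one tree. Otherwise there are at most $2d/n\le1/(2p)$ trees. In both cases the overall success probability is at least $p$.

It remains to bound $\tau$. Let $\tilde\gamma=\gamma+1/n$ and $\ell_0=\lceil\log_2(1+\gamma n)\rceil$. Every $\gamma_\ell$ is at least $\tilde\gamma$. For $\ell>\ell_0$ we also have $\gamma_\ell\ge2^\ell/n\ge2^{\ell-\ell_0}\tilde\gamma$. Since $\sum_{j\ge1}2^{-j/4}<6$,

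$$\tau\le(\lambda+\tilde\gamma)^{-1/4}\sum_\ell\gamma_\ell^{-1/4}\le(\ell_0+6)\big(\tilde\gamma(\lambda+\tilde\gamma)\big)^{-1/4}.$$

So $\tau^2=O(T(n,\lambda,\gamma))$. This is $O(T(pd,\lambda,\gamma))$ because $4pd\le n\le8pd$. ■

### 4.3 Why the Earlier Argument Fails

Theorem 1 of [Y03] concerns classes of SQ-dimension $d>200$ at a correlation $\lambda\le1/2$. It asserts that learning with error $\epsilon$ and failure probability $\delta$ needs total sample count $d/(300\log d)$, provided that $24(\epsilon+\delta+1/d)\le1-\lambda-1/d^3$.

Apply Theorem 3 with $\lambda=1/2$, $\gamma=0$ and $p=0.99$. All pairwise correlations are exactly $1/2$, so the SQ-dimension is $d$. The learner has $\epsilon=0$ and $\delta=0.01$, which satisfy the condition above. Its total sample count is $O(\sqrt d)$, so the assertion is false for large $d$.

The gap is in Section 3.5.2 of [Y03], which handles very biased queries. Such a query is padded with constant answers to make it nearly unbiased. A "semi-honest" oracle then samples until it has $M$ unpadded answers, or reaches a cap, and reports the number $M'$ of samples used. The KL bound for unbiased queries (Lemma 8 there) is applied to this oracle.

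That bound requires a binomial reply, and the reply conditioned on $M'$ does not have the required binomial law. Below the cap, $M'-M$ is exactly the number of padded answers, so the padding can be subtracted and hides nothing. For our query $g_B$, the divergence between a target in $B$ and a target in $B'$ remains infinite.

The same step is used when $\lambda=0$. In that case the conclusion is true for large $d$, and Corollary 1 supplies a proof. The second theorem of [Y03], on adversarial oracles, does not use this step.

## 5 Conclusion and Future Work

The function $T$ is the best lower bound that the size and near-uniform correlations of a family can guarantee for the honest oracle. In the setting of [Y03] it is $\Theta(d/\sqrt{1+\lambda d})$. This equals the conjectured order $d$ when $\lambda=O(1/d)$, and the order $\sqrt d$ of [Y01] when $\lambda$ is constant. Several questions remain.

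- **Longer Answers.** Our lower bound loses a factor $K$ for $K$-valued queries, and we have matched it only for constant $K$. What is the optimal dependence on $K$ for general $\lambda$ and $\gamma$?
- **Leading Constants.** We have not optimized constants. For orthogonal concepts, what is the best success probability with $cd$ samples as $d\to\infty$?
- **Individual Classes.** Families with the same correlation matrix need not be equally hard. Is there a finer parameter that determines the honest sample count of each class up to a constant factor?

## A Proofs of the Preliminary Inequalities

**Proof (of Lemma 1):** From $\log u\le u-1$,

$$\mathsf{KL}(P\|Q)=-2E_P\Big[\log\sqrt{Q/P}\Big]\ge2-2\sum_\omega\sqrt{P(\omega)Q(\omega)}=\sum_\omega\Big(\sqrt{P(\omega)}-\sqrt{Q(\omega)}\Big)^2.$$

Restrict the last sum to $A$ and apply the reverse triangle inequality in $\ell_2(A)$. ■

**Proof (of Lemma 2):** The function $\log(y/u)$ decreases in $u$, so $x_j\log(y/y_j)\le\int_{y_j-x_j}^{y_j}\log(y/u)\,du$. These intervals tile $[a,y]$, and

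$$\int_a^y\log\frac yu\,du=y-a-a\log\frac ya.\qquad■$$

**Proof (of Lemma 3):** One of the two terms in the hypothesis contributes at least $1/2$.

If it is the first, then $e^{7\sqrt s}\ge2+u/440$. By Bernoulli's inequality, $(2+u/440)^{440}\ge2(1+u/880)^{440}\ge2+u$. Hence $3080\sqrt s\ge\log(2+u)$.

If it is the second, then $1+u\le1760\,s\,e^{7\sqrt s}$. Since $e^{60\sqrt s}\ge1+1800s$, we get $2+u\le(1+1760s)e^{7\sqrt s}\le e^{67\sqrt s}$.

In both cases $s\ge\log^2(2+u)/3080^2\ge10^{-7}\log^2(2+u)$. ■
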